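# Adjacency Networks in Mazes: A Square-Root Law for the Contrastive Gap and a Polynomial Lower Bound on Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency constraint of Zhang et al. confines the subgoals of a hierarchical agent to states within $k$ steps. It is enforced by an embedding, trained so that adjacent pairs lie within distance $1$ and other pairs at distance at least $1+\delta$. We determine the worst-case gap $\delta$ in two-dimensional grid mazes of side $O(k)$, up to polylogarithmic factors. For every large $k$, some such maze forces $\delta=O(\sqrt{\log k/k})$, in any dimension and even with separate encoders for states and goals. Another forces dimension $\Omega(k^{1/3})$ on any embedding that classifies all pairs correctly, however small its gap. Conversely, in every deterministic, reversible planar environment with $N$ states, two encoders with gap $\delta\le1$ can be replaced by one at the cost of a factor $O(\log^9N)$ in the gap. Combined with recent hub labels of Alstrup and Jensen, this gives a single encoder with gap $k^{-1/2}/\log^{O(1)}N$.

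## 1 Introduction

Goal-conditioned hierarchical reinforcement learning (HRL) divides a long task between a policy that proposes subgoals and a policy that pursues them [2]. Zhang et al. [1] shrink the choices of the first policy to subgoals reachable in $k$ steps. To recognize these subgoals they train an *adjacency network*, which maps states to vectors and compares their Euclidean distance with a threshold.

This design rests on the expectation that a yes-or-no adjacency test is much easier to represent than a distance function. Their implementation uses 32 dimensions and a relative gap of 0.2 between the two classes. They propose one encoder for reversible environments and two, as in [3], for irreversible ones. A longer horizon $k$ gives more temporal abstraction, so it is natural to ask whether such a network can keep a fixed gap and dimension as $k$ grows.

We show that it can keep neither, even in ordinary grid mazes with unlimited data and arbitrary encoders. Our contributions are as follows.

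- **Gap.** Some mazes of side $O(k)$ force $\delta=O(\sqrt{\log k/k})$. If pairs at distances in $(k,k+\Delta]$ are exempt, where $\Delta\le k/100$, the bound is $O(\sqrt{(\Delta+\log k)/k})$ (Theorem 1).
- **Dimension.** In some mazes of side $O(k)$, classifying all pairs correctly requires dimension $\Omega(k^{1/3})$ (Theorem 2).
- **Tightness of the gap.** In deterministic, reversible planar environments, one encoder matches two up to a factor polylogarithmic in the number of states, for gaps up to $1$ (Theorem 3). Together with the labels of [4], this shows that the architecture of [1] attains the exponent $1/2$ (Theorem 4).

Section 2 fixes the setting. Section 3 gives the lower bounds and Section 4 the matching construction. Sections 5 and 6 discuss related work and open questions. All proofs are in Appendix A.

## 2 Preliminaries

A *planar environment* is a deterministic Markov decision process with a set $\mathcal S$ of $N\ge2$ states, in which every move can be reversed in one step and the transition graph is connected and planar. Goals are states. The shortest transition distance of [1] is then the graph distance $d$. States $s,g$ are *adjacent* if $d(s,g)\le k$, where $k\ge1$ is an integer. In particular, every state is adjacent to itself.

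A *maze* is a finite connected set of free cells of $\mathbb Z^2$ with the four usual moves. Every maze is a planar environment.

The grid worlds of [1] sometimes replace the chosen action by a random one. This does not change which states can be reached in $k$ steps with positive probability. Our results therefore also apply to the maximal adjacent regions [1, Definition 3] of these noisy mazes.

All implicit constants are absolute.

## 3 Formulation and Theoretical Analysis

**Definition 1 (Adjacency network).** An *adjacency network* of dimension $D$ is a pair of maps $\psi_1,\psi_2:\mathcal S\to\mathbb R^D$, called *towers*. It has *gap* $\delta>0$ with *slack* $\Delta\ge0$ if

$$
\begin{aligned}
d(s,g)\le k&\ \Longrightarrow\ \|\psi_1(s)-\psi_2(g)\|\le1,\\
d(s,g)>k+\Delta&\ \Longrightarrow\ \|\psi_1(s)-\psi_2(g)\|\ge1+\delta .
\end{aligned}
$$

The network is *exact* if $\Delta=0$, and *single-tower* if $\psi_1=\psi_2$.

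Scale the threshold of [1] to $1$. Their contrastive loss, taken over all pairs with the true labels, then vanishes precisely on exact single-tower networks with gap $\delta$. We allow arbitrary maps, so our lower bounds hold for every parameterization and training method.

### 3.1 Mazes with Prescribed Adjacency

Both lower bounds use mazes whose distances measure the overlap of two sets. A *prefix* of a linear order is a possibly empty initial segment.

**Definition 2 (Sweep).** A *sweep* is a sequence of linear orders $\prec_0,\dots,\prec_q$ on $n$ objects, called *wires*, such that $1\le q\le\sqrt n$ and:

1. each pair of wires changes relative order at most once;
2. there are positive integers $h_0,\dots,h_{q-1}$, with sum at most $3n$, such that no wire moves more than $h_x$ positions from $\prec_x$ to $\prec_{x+1}$.

A *source set* is a prefix of some $\prec_x$, $x<q$, whose size is divisible by $q$. A *target set* is any prefix of $\prec_q$.

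**Lemma 1.** *For every sweep and every $k\ge250n$, there is a maze inside a $3k\times k$ rectangle with the following property. For all source sets $A$, target sets $B$ and integers $|u|,|v|\le2n$, it has cells $s(A,u)$ and $t(B,v)$ such that*

$$d\big(s(A,u),t(B,v)\big)=k+12\big(u+v-|A\cap B|\big).\tag{1}$$

*Proof.* See Appendix A.1.

### 3.2 Analysis of the Gap

If one order is the bit reversal of another, their prefixes of sizes $i$ and $j$ share about $ij/n$ wires. By (1), adjacency then approximates the question of whether a point lies above a line. An embedding averaged along a line changes little when the line is shifted, and this limits the gap.

**Theorem 1.** *For every $k\ge4000$, there is a maze inside a $3k\times k$ rectangle with the following property. For every $0\le\Delta\le k/100$, every adjacency network with slack $\Delta$, in any dimension, has gap*

$$\delta=O\left(\sqrt{\frac{\Delta+\log k}{k}}\right).$$

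*Proof.* See Appendix A.2.

Thus, as $k$ grows, a fixed gap such as 0.2 requires a slack proportional to $k$.

### 3.3 Analysis of the Dimension

One might give up the gap and hope to keep a small dimension. To rule this out, we use a longer sweep in which $O(k)$ cells realize $\Omega(k^{4/3})$ independently chosen adjacency relations.

**Theorem 2.** *Let $k\ge1500$ and $q=\lfloor(k/1500)^{1/3}\rfloor$. There is a maze inside a $3k\times k$ rectangle in which every exact adjacency network, with any positive gap, has dimension greater than $q/24$.*

*Proof.* See Appendix A.3.

## 4 Adjacency Networks with Near-Optimal Gap

### 4.1 From Two Towers to One

Reversibility alone does not make one tower as good as two. Consider the complete bipartite graph $K_{n,n}$ with $k=1$. Two towers achieve a constant gap. Let $\psi_1(s)$ encode $s$ and its side by two indicator vectors, let $\psi_2(g)$ encode $g$ and the opposite side, and rescale.

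With one tower, the mean squared distance across the sides is at least the average of the two means within the sides. Hence $1\ge(1-1/n)(1+\delta)^2$, and $\delta=O(1/n)$.

Planarity prevents such a separation because of the following structure.

**Lemma 2.** *For every planar environment and every $k$, the states have an ordered partition such that:*

1. *any two states in the same part are adjacent;*
2. *each part is linked to $O(\log^3N)$ earlier parts, where two parts are linked if some state of one is adjacent to some state of the other.*

*Proof.* See Appendix A.4.

Both conclusions use the same radius $k$. A constant-factor loss in the diameter of the parts would not suffice for an exact network.

**Theorem 3.** *If a planar environment has an exact adjacency network with gap $\delta\le1$, then it has an exact single-tower network, for the same $k$, with gap $\Omega(\delta/\log^9N)$.*

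*Proof.* See Appendix A.5.

### 4.2 Combining the Partition with Hub Labels

It remains to supply a two-tower network. We obtain one from the distance labels in the preprint of Alstrup and Jensen [4]. Theorems 1–3 do not depend on that work.

**Theorem 4.** *For every $k$, every planar environment has an exact single-tower network with gap $\Omega\big(1/(\sqrt k\log^{21}N)\big)$ and dimension $O(k\log^{43}N)$.*

*Proof.* See Appendix A.6.

A maze inside a $3k\times k$ rectangle has $N\le3k^2$. Theorems 1 and 4 therefore give the following.

**Corollary 1.** *In the worst case over mazes inside a $3k\times k$ rectangle, the best gap of an exact network is $k^{-1/2}$, up to factors polylogarithmic in $k$. This holds both for one tower and for two.*

## 5 Related Work

Learned reachability tests are used for exploration [5] as well as in HRL [1]. Wang and Isola [6] study the difficulty of learning asymmetric distances, whereas our distances are symmetric. Gokhale et al. [7] bound the dimension of two-encoder embeddings of reachability in directed graphs, with no step limit.

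The closest work concerns labels for planar graphs. Esperet, Harms and Kupavskii [8] test $d\le k$ with randomized sketches of size $O(k^3\log k)$. They also present Joret's labels of size $O(k\log^2N)$. Their lower bounds for grids use crossing diagonals or a third dimension. The $\Omega(N^{1/3})$ bound of Gavoille et al. [9], recently matched up to logarithms in [4] and [10], concerns recovering the distance itself. To our knowledge, no polynomial lower bound on the dimension or inverse gap was known for a single distance threshold in planar graphs.

Our proofs borrow several ideas.

- Lemma 1 lays out the dual of a wiring diagram [11]. The link between planar distances and permutations appears in Abboud et al. [12].
- Theorem 1 uses the van der Corput point set [13] and the half-derivative smoothing of the Radon transform [14]. Hatami, Hosseini and Lovett [15] showed that point–halfplane relations can have polynomially small margin.
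- Theorem 2 perturbs a grid with many point–line incidences, as Fox, Pach and Suk [16] do to count intersection graphs. It then applies the counting method of [17].
- Lemma 2 uses planarity of Delaunay-type graphs (compare [18], [19]), Clarkson–Shor sampling [20] and random-order clustering [21]. We choose the clustering rates by a fixed-point argument, which turns bounds on averages into a bound at every state.

## 6 Conclusion

We determined the worst-case gap of exact adjacency networks in mazes of side $O(k)$, up to polylogarithmic factors, and showed that their dimension must grow polynomially in $k$. These are asymptotic statements about representation. The lower bounds say nothing about the horizons $k\le10$ used in [1], and Theorem 4 does not assert that training finds its embedding. The optimal dimension for these mazes remains open between $\Omega(k^{1/3})$ and $k\log^{O(1)}k$.

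## References

[1] T. Zhang, S. Guo, T. Tan, X. Hu, F. Chen. Adjacency constraint for efficient hierarchical reinforcement learning. arXiv:2111.00213.

[2] O. Nachum, S. Gu, H. Lee, S. Levine. Data-efficient hierarchical reinforcement learning. NeurIPS, 2018.

[3] T. Schaul, D. Horgan, K. Gregor, D. Silver. Universal value function approximators. ICML, 2015.

[4] S. Alstrup, M. V. Jensen. Near-optimal distance labeling for unweighted planar graphs. arXiv:2612.41099.

[5] N. Savinov et al. Episodic curiosity through reachability. ICLR, 2019.

[6] T. Wang, P. Isola. On the learning and learnability of quasimetrics. ICLR, 2022.

[7] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520.

[8] L. Esperet, N. Harms, A. Kupavskii. Sketching distances in monotone graph classes. arXiv:2202.09253.

[9] C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. J. Algorithms, 2004.

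[10] Planar distance and routing labels with $\tilde O(n^{1/3})$ bits. arXiv:2612.42316.

[11] J. E. Goodman. Proof of a conjecture of Burr, Grünbaum, and Sloane. Discrete Math., 1980.

[12] A. Abboud, P. Gawrychowski, S. Mozes, O. Weimann. Near-optimal compression for the planar graph metric. SODA, 2018.

[13] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[14] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

[15] H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. CCC, 2020.

[16] J. Fox, J. Pach, A. Suk. Enumeration of intersection graphs of $x$-monotone curves. Graph Drawing, 2024.

[17] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

[18] B. Keszegh. Coloring intersection hypergraphs of pseudo-disks. Discrete Comput. Geom., 2020.

[19] N. Bousquet et al. Packing and covering balls in graphs excluding a minor. Combinatorica, 2021.

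[20] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. Discrete Comput. Geom., 1989.

[21] G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.

[22] D. Knuth. *The Art of Computer Programming*, Vol. 3, Section 5.3.4.

[23] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[24] W. T. Tutte. Toward a theory of crossing numbers. J. Combin. Theory, 1970.

[25] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.

## Appendix A: Proofs of Theorems

### A.1 Proof of Lemma 1

**Sorting.** A *round* swaps some disjoint pairs of consecutive wires. We claim that $\prec_x$ can be turned into $\prec_{x+1}$ in $8h$ rounds, where $h=h_x$, by swapping only pairs that are inverted relative to $\prec_{x+1}$.

Sort consecutive groups of $4h$ positions, and then sort the groups obtained by shifting the boundaries by $2h$. Each pass takes $4h$ rounds of odd–even transposition sort [22].

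To check the result, fix $i$. The first $i$ wires of $\prec_{x+1}$ initially fill all positions up to $i-h$ and none beyond $i+h$, and the swaps preserve this. In one of the passes, the positions in $(i-h,i+h]$ lie in a single group. From then on, these wires fill the first $i$ positions. This proves the claim. Over the whole sweep, each pair is swapped at most once.

We now build a subgraph of the grid. It has *lanes* $0,\dots,n$ running from left to right. For $x=0,\dots,q-1$ in turn, the lanes pass through a storage block and then a sorting block. Lane $i$ is at height $3i$ at every block boundary.

**Sorting block $x$.** This block has columns $c=0,\dots,8h_x$, each a vertical path from height $0$ to height $3n$. The three edges of a column between consecutive lanes form a *rung*. Label $(c,3i)$ by the set of the first $i$ wires after $c$ rounds. Keep the lane edge from $(c-1,3i)$ to $(c,3i)$ exactly when the two labels agree.

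**Storage block $x$.** This block has no rungs, and lane $i$ is labeled by the first $i$ wires of $\prec_x$. Put $\ell=\lceil59n/q\rceil$ and write $i=mq+j$ with $0\le j<q$. In the first half of the block, lane $i$ joins the following points by straight segments, with heights measured from $3mq$:

$$(0,3j),\ (j+1,3j),\ (j+1,j),\ (\ell+2q-j,\,j),\ (\ell+2q-j,\,3j),\ (\ell+2q+1,\,3j).$$

These paths are disjoint. Indeed, for equal $m$ and $j<j'$, the upper lane is always at height at least $j'$. It is at height $3j'$ wherever the lower lane is above height $j$.

The second half uses the same pattern with $\ell=0$, reflected by $j\mapsto q-1-j$ and $y\mapsto3(q-1)-y$. The vertical detours in the two halves have lengths $4j$ and $4(q-1-j)$. Every lane therefore has the same length, $\ell+8q-2$, in this block.

For each lane $mq$, the rectangle $[q+1,q+\ell]\times[3mq-2q,\,3mq-1]$ is unused. Fill it with a snaking dead-end path of length $2q\ell$, attached to the lane at $(q+1,3mq)$. Call this path a *tail*. Every source set is the label of the attachment point of some tail.

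**Distances.** The *progress* of a lane vertex is its distance along the lane from the left end, counting deleted edges. It is the same for all lane vertices in a sorting column. Its final value $P$ satisfies

$$P\le q\ell+8q^2+24n\le q\ell+32n\le92n.$$

Let $p$ be an attachment point in storage block $x$, with label $A$. Let $p'$ be a lane vertex in a later sorting column, with label $W$ and progress greater by $\lambda$. We claim that their distance is

$$\lambda+3|A\triangle W|.\tag{2}$$

A lane edge preserves the label and changes progress by one. A rung preserves progress and changes the label by one wire. So (2) is a lower bound.

For the upper bound, use induction over the sorting columns. The claim holds in the first column after $p$, because its labels are nested and include $A$. It carries across storage blocks and along retained lane edges.

Suppose a round swaps the wires $\omega,\omega'$ in positions $i,i+1$. The labels $W_-$ and $W_+$ of lanes $i-1$ and $i+1$ do not change. Lane $i$ gets the label
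$$W=W_-\cup\{\omega'\}=W_+\setminus\{\omega\}.$$
This pair has not been swapped before, so $\omega\prec_x\omega'$. Since $A$ is a prefix of $\prec_x$, either $\omega'\notin A$ or $\omega\in A$. Accordingly, $|A\triangle W|$ equals $|A\triangle W_-|+1$ or $|A\triangle W_+|+1$. One rung from the corresponding lane completes a path of length (2).

**The cells.** For each source set $A$, fix a tail attached at label $A$, and let its attachment point have progress $P-\lambda$. Let $s(A,u)$ be the vertex on this tail at depth

$$P-\lambda+3(n-|A|)+6(u+2n).$$

This depth lies between $0$ and $q\ell+59n\le2q\ell$, so the vertex exists.

Double all coordinates, and take the vertices and edge midpoints as free cells. The result is a maze in which all distances have doubled. By (2), the distance from $s(A,u)$ to the right end of lane $|B|$ is

$$2P+30n+6|B|+12(u-|A\cap B|).$$

Extend each lane to the right by a straight corridor of length $2k$. Let $t(B,v)$ be the cell at depth $k-2P-30n-6|B|+12v$ in the corridor of lane $|B|$. This depth lies between $k-244n\ge0$ and $2k$. Equation (1) follows.

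The maze has width at most $2P+2k+1\le3k$ and height at most $6n+10q+1\le k$. ∎

### A.2 Proof of Theorem 1

**The maze.** Let $n=2^m$ be the largest power of two with $250n\le k$. Then $n\ge16$ and $n>k/500$. Take the wires $0,\dots,n-1$. Let $\prec_0$ be their usual order, and let $\prec_1$ order them by their reversed $m$-bit expansions. This is a sweep with $q=1$ and $h_0=n$. Apply Lemma 1.

Let $A_i$ and $B_j$ be the prefixes of sizes $i$ and $j$ in these two orders. The set $A_i$ is a disjoint union of at most $m$ aligned dyadic intervals. Bit reversal maps such an interval of length $2^l$ onto a residue class modulo $n/2^l$. The number of elements of this class in $[0,j)$ is within $1$ of $2^lj/n$. Hence

$$\big||A_i\cap B_j|-ij/n\big|\le m.$$

For $x,y,a\in[0,1]$ and $b\in[-2,2]$, define

$$s_{x,y}=s(A_{\lfloor nx\rfloor},\lfloor ny\rfloor),\qquad t_{a,b}=t(B_{\lfloor na\rfloor},\lfloor nb\rfloor).$$

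Rounding lowers each of $n(y+b)$ and $nxa$ by at most $2$. So (1) gives

$$\big|d(s_{x,y},t_{a,b})-k-12n(y+b-xa)\big|\le12(m+2).\tag{3}$$

Put $\eta=(m+3+\Delta/12)/n$. Our assumptions give $\eta\le1$. By (3), the pair $(s_{x,y},t_{a,b})$ is adjacent when $b=xa-y-\eta$. Its distance exceeds $k+\Delta$ when $b=xa-y+\eta$.

**Averaging the network.** Take a network with slack $\Delta$ and gap $\delta$. By (1), every source cell is adjacent to $t(\emptyset,-2n)$, and every target cell is adjacent to $s(\emptyset,-2n)$. Translate both towers so that $\psi_2(t(\emptyset,-2n))=0$. The functions

$$f(x,y)=\psi_1(s_{x,y}),\qquad g(a,b)=\psi_2(t_{a,b})$$

then have pointwise norms at most $1$ and $2$, respectively. Extend them by zero to $\mathbb R^2$, so that $\|f\|_{L^2}\le1$ and $\|g\|_{L^2}\le4$. Define

$$
\begin{aligned}
\Phi(z)&=\int_{[0,1]^3}\|f(x,y)-g(a,xa-y+z)\|^2\,dy\,dx\,da,\\
R(z)&=\int_{[0,1]^3}\langle f(x,y),g(a,xa-y+z)\rangle\,dy\,dx\,da.
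\end{aligned}
$$

The gap implies $\Phi(\eta)-\Phi(-\eta)\ge(1+\delta)^2-1\ge2\delta$.

Expand the square in $\Phi$. The $\|f\|^2$ terms cancel in this difference. The $\|g\|^2$ terms differ by at most $8\eta$, since they integrate a function with values in $[0,4]$ over unit intervals shifted by $2\eta$. Therefore

$$2\delta\le8\eta+2|R(\eta)-R(-\eta)|.\tag{4}$$

**Smoothing.** Let a hat denote the Fourier transform in the second variable, with kernel $e^{-2\pi i\xi y}$. The integral over $y$ in $R$ is a convolution of $L^2$ functions. So, for every $z$,

$$R(z)=\int e^{2\pi i\xi z}S(\xi)\,d\xi,\qquad S(\xi)=\iint e^{2\pi i\xi xa}\,\hat f(x,\xi)\cdot\hat g(a,\xi)\,dx\,da.$$

For $\xi\neq0$, Plancherel's theorem shows that the function $a\mapsto\int e^{2\pi i\xi xa}\hat f(x,\xi)\,dx$ has $L^2$ norm $|\xi|^{-1/2}\|\hat f(\cdot,\xi)\|_{L^2}$. Thus

$$|S(\xi)|\le|\xi|^{-1/2}\,\|\hat f(\cdot,\xi)\|_{L^2}\,\|\hat g(\cdot,\xi)\|_{L^2}.$$

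Using $|\sin\theta|\le\sqrt{|\theta|}$, and then Cauchy–Schwarz and Plancherel in $\xi$, we get

$$|R(\eta)-R(-\eta)|\le2\int|\sin(2\pi\xi\eta)|\,|S(\xi)|\,d\xi\le2\sqrt{2\pi\eta}\,\|f\|_{L^2}\|g\|_{L^2}\le21\sqrt\eta.$$

By (4), $\delta\le25\sqrt\eta$. Since $\eta=O((\Delta+\log k)/k)$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Choose arbitrary bits $\sigma(x,y,a)$, indexed by integers $0\le x,a<q$ and $0\le y<q^2$. We construct a maze whose adjacency relation records all $q^4$ bits.

**The sweep.** The wires are the integer pairs $(j,b)$ with $0\le j<2q$ and $-2q^2\le b<q^2$. Thus $n=6q^3$ and $k\ge250n$. Wire $(j,b)$ has *slope* $j$, and has *level* $b+jx$ at time $x$.

For $0\le x<q$ and $0\le y<q^2$, exactly one wire of each slope has level $y$ at time $x$. Among these, for each $a$, *select* the wire of slope $2a$ if $\sigma(x,y,a)=1$, and the wire of slope $2a+1$ otherwise.

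For $x<q$, let $\prec_x$ order the wires by their level at time $x$. Within a level, put selected wires first and break the remaining ties by slope. Let $\prec_q$ be the lexicographic order on $(j,b)$.

Wires of equal slope never change order. For unequal slopes, the level of the steeper wire minus that of the other increases strictly with $x$, and the steeper wire comes later in $\prec_q$. So each pair changes order at most once.

For $x<q-1$, two wires can change order between $\prec_x$ and $\prec_{x+1}$ only if their levels at time $x$ differ by less than $2q$. Each level holds at most $2q$ wires. We may therefore take $h_x=8q^2$ for these $x$, and $h_{q-1}=n$. The sum is at most $3n$, so we have a sweep.

**Reading the bits.** Let $A(x,y)$ consist of the wires below level $y$ at time $x$, together with the $q$ selected wires at that level. This is a prefix of $\prec_x$. Exactly $2q^2+y-jx$ wires of slope $j$ lie below level $y$. Hence

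$$|A(x,y)|=2q(2q^2+y)-xq(2q-1)+q,$$

which is divisible by $q$. So $A(x,y)$ is a source set.

Let $B_a$ be the target set of all wires with slope at most $2a$. Summing over these slopes gives

$$|A(x,y)\cap B_a|=(2a+1)(2q^2+y-ax)+a+\sigma(x,y,a).$$

In the maze of Lemma 1, consider the cells

$$s_{x,y}=s(A(x,y),0),\qquad t_{a,z}=t\big(B_a,\ (2a+1)(2q^2+z)+a+1\big),$$

where $-q^2\le z<q^2$. The offsets of the target cells lie in $[0,n]$. There are $q^3$ source indices and $2q^3$ target indices. By (1),

$$d(s_{x,y},t_{a,y-ax})=k+12\big(1-\sigma(x,y,a)\big).$$

These two cells are therefore adjacent exactly when $\sigma(x,y,a)=1$.

**Counting.** Warren's theorem [23] says that $E\ge\nu$ real polynomials of degree at most two in $\nu$ variables take at most $(8eE/\nu)^\nu$ sign patterns with no zero entry.

Suppose every one of our mazes has an exact network in $\mathbb R^D$, where $1\le D\le q/24$. Shrink each network slightly, so that adjacent pairs have distance below $1$ and other pairs have distance above $1$.

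Treat the coordinates of the $3q^3$ vectors $\psi_1(s_{x,y})$ and $\psi_2(t_{a,z})$ as $\nu=3Dq^3$ variables. The $E=q^4$ quadratics

$$\|\psi_1(s_{x,y})-\psi_2(t_{a,y-ax})\|^2-1$$

then take all $2^E$ sign patterns. With $\theta=E/\nu\ge8$, Warren's theorem gives $2^\theta\le8e\theta$. This is false for every $\theta\ge8$. ∎

### A.4 Proof of Lemma 2

Subdivide each edge of the transition graph once. The new planar graph has a vertex set $V$ of size $N'\le4N$. Let $K(s)$ be the ball of radius $k$ about $s$ in this graph. Two original states are adjacent exactly when their balls meet. We partition $V$, and restrict the partition to $\mathcal S$ at the end.

**Step 1: two sparse families.** Call a family $\mathcal F$ of subsets of $V$ *sparse* if, for every $R\subseteq V$, at most $3|R|$ two-element sets have the form $F\cap R$ with $F\in\mathcal F$.

Let $\mathcal K$ be any family of the balls $K(s)$. Let $U(v)$ be the union of the members of $\mathcal K$ that contain $v$. We claim that both $\mathcal K$ and $\{U(v):v\in V\}$ are sparse.

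We use an exchange property. Suppose a shortest path from $s$ to $z\in K(s)$ meets a shortest path from $s'$ to $z'\in K(s')$. Exchanging their ends gives two walks of total length at most $2k$. Hence $z'\in K(s)$ or $z\in K(s')$.

For each pair of the form $K(s)\cap R$, draw an edge between its elements along shortest paths through $s$. By the exchange property, disjoint pairs receive disjoint curves.

For each pair $\{z_1,z_2\}=U(v)\cap R$, choose balls $K(s_i)\in\mathcal K$ containing $v$ and $z_i$. Draw the edge along shortest paths through $z_1,s_1,v,s_2,z_2$.

Consider two disjoint pairs of this second kind. Take a chosen ball $K(s)\ni v,z$ for the first and a chosen ball $K(s')\ni v',z'$ for the second. We have $z'\notin K(s)$, since otherwise $z'\in U(v)$. We also have $v'\notin K(s)$, since otherwise $z\in U(v')$. Symmetrically, $z,v\notin K(s')$. The exchange property again shows that the two curves are disjoint.

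In both cases, a small perturbation gives a drawing in general position in which edges without a common endpoint do not cross. By the Hanani–Tutte theorem [24], the drawn graph is planar. It thus has at most $3|R|$ edges, which proves the claim.

**Step 2: sampling.** Let $w$ be a probability vector on $V$. If $\mathcal F$ is sparse and all its members have weight at most $\tau$, then

$$\sum_{(v,z):\ \exists F\in\mathcal F,\ v,z\in F}w_vw_z\le25\tau.\tag{5}$$

To see this, put each vertex $v$ covered by $\mathcal F$ into $R$ independently with probability $w_v/(2\tau)$. Then $\mathbb E|R|\le1/(2\tau)$. For distinct $v,z\in F$, the event $F\cap R=\{v,z\}$ has probability at least $w_vw_z/(8\tau^2)$.

Sparsity therefore bounds the sum over unordered distinct pairs by $12\tau$. The diagonal contributes at most $\tau$. This gives (5).

**Step 3: choosing the weights.** Suppose that $w_v\ge1/(2N')$ for all $v$. With $\min\emptyset=\infty$, define

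$$
\begin{aligned}
\rho_1(v,z)&=\min\{w(K(s)):v,z\in K(s)\},\\
\rho_2(v,z)&=\min_{p\in V}\max\{\rho_1(v,p),\rho_1(p,z)\},\\
f_i(v)&=\sum_z w_z/\rho_i(v,z)\qquad(i=1,2).
\end{aligned}
$$

Each $f_i(v)$ is continuous in $w$. Put $M_1=\max_vf_1(v)$ and $L=\lfloor\log_2(2N')\rfloor+1$. Every finite value of $\rho_i$ lies in $(\tau/2,\tau]$ for one of the $L$ numbers $\tau=1,\frac12,\dots,2^{1-L}$.

Fix such a $\tau$, and let $\mathcal K$ consist of the balls of weight at most $\tau$. Then $\rho_1(v,z)\le\tau$ means that $v,z$ lie in a common member of $\mathcal K$. Likewise, $\rho_2(v,z)\le\tau$ means that they lie in a common $U(p)$. Moreover, $w(U(p))\le\tau f_1(p)\le\tau M_1$.

Applying (5) to both families and summing over $\tau$ gives

$$\sum_vw_vf_1(v)\le50L,\qquad\sum_vw_vf_2(v)\le50LM_1.\tag{6}$$

For a probability vector $u$ on $V$, set $w=(u+\mathbf 1/N')/2$ and $F=200Lf_1+f_2$. Map $u$ to the Euclidean projection of $u+F$ onto the probability simplex. This map is continuous, so Brouwer's theorem gives a fixed point.

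At the fixed point, $\langle F,u'-u\rangle\le0$ for every probability vector $u'$. Hence $M:=\max_vF(v)$ equals $\langle F,u\rangle$. Since $u\le2w$ and $M_1\le M/(200L)$, (6) yields

$$M\le20000L^2+100LM_1\le20000L^2+M/2.$$

For these weights, therefore, $f_2(v)\le40000L^2$ at every vertex $v$.

**Step 4: the partition.** Give each vertex $z$ an independent exponential time $T_z$ of rate $w_z$. Let $z(s)$ be the earliest vertex of $K(s)$. Group the vertices by $z(s)$, and order the groups by $T_{z(s)}$. The balls in a group share a vertex, which proves the first conclusion.

Put $\kappa=\ln(4N')$. Since $T_{z(s)}$ is exponential with rate $w(K(s))$, with probability at least $3/4$ we have

$$T_{z(s)}\le\kappa/w(K(s))\quad\text{for all }s.\tag{7}$$

For each $v$, let $X_v$ count the vertices $z$ with $T_z\le\kappa/\rho_2(v,z)$. This is a sum of independent indicators, with mean at most $\kappa f_2(v)\le\mu$, where $\mu=40000\kappa L^2$. Chernoff's bound gives $\Pr(X_v\ge6\mu)\le2^{-6\mu}\le1/(4N')$. We can thus fix distinct times for which (7) holds and every $X_v$ is less than $6\mu$.

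Suppose $K(s)$ meets $K(t)$ and the group of $s$ is earlier than that of $t$. By (7),

$$T_{z(s)}\le\frac{\kappa}{\max\{w(K(s)),w(K(t))\}}\le\frac{\kappa}{\rho_2(z(t),z(s))}.$$

So $z(s)$ is counted by $X_{z(t)}$. Each group is therefore linked to fewer than $6\mu=O(\log^3N)$ earlier groups. ∎

### A.5 Proof of Theorem 3

Take the partition of Lemma 2. Call the earlier parts linked to a part its *parents*. Let $c=O(\log^3N)$ be a positive integer bounding their number. Color the parts greedily with $c+1$ colors, so that linked parts get different colors. Write $\chi(Q)$ for the color of $Q$.

**Local vectors.** Fix a part $Q$ and a state $s_0\in Q$. Translate the given network so that $\psi_2(s_0)=0$. Then $\|\psi_1(s)\|\le1$ for all $s\in Q$.

Let $t$ belong to a part $Q'$ with parent $Q$. Choose adjacent states $s'\in Q$ and $t'\in Q'$. Consecutive vectors in the list

$$\psi_2(s_0),\ \psi_1(s'),\ \psi_2(t'),\ \psi_1(t'),\ \psi_2(t)$$

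are within distance $1$, so $\|\psi_2(t)\|\le4$. For such $s$ and $t$, put

$$
\begin{aligned}
\alpha^Q_s&=\tfrac15\big(2\psi_1(s),\ (1+\delta)^2-\|\psi_1(s)\|^2,\ 1\big),\\
\beta^Q_t&=\tfrac1{17}\big(\psi_2(t),\ 1,\ -\|\psi_2(t)\|^2\big).
\end{aligned}
$$

Both vectors have norm at most $1$, and

$$\langle\alpha^Q_s,\beta^Q_t\rangle=\tfrac1{85}\big((1+\delta)^2-\|\psi_1(s)-\psi_2(t)\|^2\big).$$

This is at least $\delta/50$ if $s,t$ are adjacent, and at most $0$ otherwise.

**One tower.** Use one block of coordinates for each pair consisting of a part and a color. For $s\in Q$, define $\phi(s)$ as follows:

- in block $(Q,j)$, for every color $j$, put $(2c,\alpha^Q_s)$;
- in block $(P,\chi(Q))$, for every parent $P$ of $Q$, put $(1,\beta^P_s)$;
- put zero elsewhere.

Consider distinct states $s\in Q$ and $t\in Q'$. Up to symmetry, there are three cases.

1. *$Q=Q'$.* The states are adjacent. The parent blocks contribute nonnegatively, so $\langle\phi(s),\phi(t)\rangle\ge(c+1)(4c^2-1)\ge2c+1$.
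2. *$Q$ is a parent of $Q'$.* Their colors differ, so the only shared block is $(Q,\chi(Q'))$. The inner product is $2c+\langle\alpha^Q_s,\beta^Q_t\rangle$.
3. *The parts are distinct and not linked.* The states are not adjacent. They share at most $c$ blocks, all belonging to common parents, and each contributes at most $2$.

In all cases, the inner product is at least $2c+\delta/50$ for adjacent pairs and at most $2c$ for other pairs.

Also, $\|\phi(s)\|^2\le(c+1)(4c^2+1)+2c\le12c^3$. Give each state a private coordinate that makes its squared norm exactly $12c^3$, and put $E=24c^3-4c$. Adjacent pairs now have squared distance at most $E-\delta/25$, and other pairs have squared distance at least $E$. After rescaling, the gap is at least

$$\Big(1-\frac{\delta}{25E}\Big)^{-1/2}-1\ge\frac{\delta}{50E}\ge\frac{\delta}{1200c^3}=\Omega\Big(\frac{\delta}{\log^9N}\Big).\qquad∎$$

### A.6 Proof of Theorem 4

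We may assume $k<N$, since otherwise all pairs are adjacent. We use the following result of Alstrup and Jensen. It collects their Lemmas 2.2, 2.4 and 2.5 and the key–value labels built in the proof of their Theorem 2.3.

**Theorem A ([4]).** *Let $G$ be a connected planar graph with $N\ge2$ vertices. Let $H$ be obtained by subdividing each edge once, and fix a breadth-first search tree of $H$. There is a binary tree of height $O(\log N)$ with a distinct leaf for each vertex of $G$. Each internal node has connected subgraphs $H_L,H_R$ of $H$, which contain the vertices of its left and right subtrees respectively. It also has two ancestor–descendant paths of the search tree, contained in both subgraphs. The following hold, where $u$ ranges over the left subtree and $v$ over the right.*

*(a) For every $u,v$, some vertex $p$ on the two paths satisfies $d_H(u,v)=d_{H_L}(u,p)+d_{H_R}(v,p)$.*

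*(b) Let $P$ be a subpath of either path, with $\ell$ edges. Each $u$ and each $v$ can be given $O(\sqrt{\ell+1}\,\log^{10}(\ell+2))$ records, each consisting of a key and an integer of magnitude $O(N)$. For every $u,v$, the least sum of their two values on a common key equals $\min_{p\in P}\big(d_{H_L}(u,p)+d_{H_R}(v,p)\big)$.*

**Restricting to distance $k$.** Apply Theorem A to the transition graph. Group the search layers into bands of $2k$ consecutive layers. At each node, cut the two paths at the band boundaries. Apply (b) to every piece, with distinct keys for distinct nodes and pieces.

Each state keeps only the records from its own band and the two neighboring bands. It thus keeps $O(\sqrt k\log^{11}N)$ records in total.

Let $u,v$ lie on opposite sides of a node. Any sum of their values on a common key of that node is at least $d_H(u,v)=2d(u,v)$. If $d(u,v)\le k$, the vertex $p$ in (a) is within $2k$ of both, so both have kept its band. Hence $u,v$ are adjacent exactly when, at this node, they hold values $a,b$ on a common key with $a<2k+1-b$.

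**Reducing to set intersection.** Add a common shift to all the numbers $a$ and $2k+1-b$, so that they become binary strings of a common length $O(\log N)$. The first number is smaller than the second exactly when, for some string $\pi$, the first begins with $\pi0$ and the second with $\pi1$.

Define sets $I(u)$ and $J(u)$ as follows. For each record of $u$, with value $a$:

- put (key, side of $u$, $\pi$) into $I(u)$ whenever the string for $a$ begins with $\pi0$;
- put (key, opposite side, $\pi$) into $J(u)$ whenever the string for $2k+1-a$ begins with $\pi1$.

Also add to both sets one element private to $u$. All sets have size at most some $\Gamma=O(\sqrt k\log^{12}N)$, which we take to be at least $2$. For all states $u,v$,

$$d(u,v)\le k\iff I(u)\cap J(v)\ne\emptyset.$$

**The network.** Use the indicator vectors of $I(u)$ and $J(v)$ as the two towers. Pad them to squared norm $\Gamma$, using a different extra coordinate for each tower. Adjacent pairs then have squared distance at most $2\Gamma-2$, and other pairs have squared distance $2\Gamma$. After rescaling, this is an exact network with gap $1/(2\Gamma)$.

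Theorem 3 turns it into an exact single-tower network with gap $\delta=\Theta\big(1/(\sqrt k\log^{21}N)\big)$, where $\delta\le1$.

Finally, the Johnson–Lindenstrauss lemma [25] maps its $N$ vectors into dimension $O(\delta^{-2}\log N)=O(k\log^{43}N)$, changing each distance by a factor in $[1-\delta/8,\,1+\delta/8]$. After rescaling, the gap is at least $\delta/2$. ∎
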